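# SPECTRA AT MULTIPLY CONSTRAINED CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

Let $A$ be the second variation at a critical point of a function on a real Hilbert space subject to finitely many constraints, and let $B$ be the compression of $A^{-1}$ to the span of the constraint gradients. For bounded invertible $A$ and invertible $B$, we determine exactly which spectra of the constrained second variation are compatible with $B$ and the spectrum of $A$. Essential spectrum is allowed. When the eigenvalue count of Maddocks and Vogel detects a minimum, we also find the best constant of strong positivity in closed form.

## 1. Introduction.

Consider a critical point of a function $I$ on a real Hilbert space $\mathcal H$ under constraints $J_1=\dots=J_n=0$, normalized to have orthonormal gradients there. Let $A$ be the bounded self-adjoint operator representing $I''+\sum\lambda_iJ_i''$, where the $\lambda_i$ are the multipliers. Write $\mathcal C\cong\mathbb R^n$ for the span of the gradients, and $\mathcal T=\mathcal C^\perp$. Stability is governed by the compression $L$ of $A$ to $\mathcal T$.

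The test of Maddocks [13] and Vogel [16] avoids computing $L$. Suppose that $A$ is invertible and that its negative spectrum consists of $k$ eigenvalues, counted with multiplicity. One solves $A\eta_i=\nabla J_i$ and forms $B=(\langle\eta_i,A\eta_j\rangle)$, the compression of $A^{-1}$ to $\mathcal C$. If $B$ has $k$ negative eigenvalues, then $L\ge c$ for some $c>0$, and the point is a strong local minimum. In [16] the constant $c$ comes from a compactness argument. This test uses only the signs of the eigenvalues, as do the index formulas of [8] and [15]. We ask what the *sizes* of the eigenvalues of $A$ and $B$ say about $L$.

The first answer concerns the bottom of the spectrum. Make the same count at every level $t$, and let $\Sigma$ be the set of $t$ for which the spectral subspaces of $A$ and $B^{-1}$ below $t$ have different dimensions. The test says that $0\notin\Sigma$. If it succeeds and $\mathcal T\neq0$, then the best constant that can be inferred from $A$ and $B$ is

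$$\kappa=\tau\exp\left(-\int_{\Sigma\cap(-\infty,\tau)}\frac{dt}{|t|}\right),\tag{1.1}$$

where $\tau$ is any sufficiently large number. This is Theorem 2.1, which also covers the singular operators allowed in [16].

The second answer, Theorem 5.1, concerns the whole spectrum, and assumes only that $A$ and $B$ are invertible. Let a subspace of $\mathbb R^n$ pass from $0$ to $\mathbb R^n$ as $t$ increases, gaining a dimension at each eigenvalue of $A$, losing one at each eigenvalue of $L$, and staying fixed in between. Let $\Xi(t)$ be the projection onto it. On the essential spectrum, allow any measurable $\Xi$ with $0\le\Xi\le1$. We prove that proposed spectra for $A$ and $L$ are compatible with $B$ if and only if some such $\Xi$ equals the negative spectral projection $P$ of $B$ near $0$ and satisfies

$$\log|B|=P\Omega P+(1-P)\Omega(1-P),\qquad \Omega=\mathrm{p.v.}\int_{-\infty}^{\infty}\bigl(\Xi(t)-1_{t>1}\bigr)\frac{dt}{t}.\tag{1.2}$$

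The criterion involves only $n\times n$ matrices, whatever the dimension of $\mathcal H$.

For a positive definite matrix $A$, the question is about singular values of a block triangular matrix, and is a relative of Horn's problem ([5], [9]). In that case the passage to logarithms is known ([4], [12]; see also [7]). Horn's problem for sums of compact operators is solved in [1]. Here $A$ may be indefinite and may have continuous spectrum.

For $n=1$, (1.2) is the classical formula for a perturbation determinant in terms of the spectral shift function. A matrix-valued shift function was introduced by Carey [2] and by Gesztesy, Makarov and Naboko [6]. Their function generally rotates within each spectral gap. Ours must stay constant there, and this restriction is what lets it characterize the possible spectra.

Throughout, $P_V$ is the orthogonal projection onto $V$, and $M_V$ is the compression of $M$ to $V$. We use the following standard facts. If $A$ is invertible, then $L$ is invertible exactly when $B$ is. In that case $L^{-1}$ is the Schur complement of $B$ in $A^{-1}$, and on $\mathcal T\oplus\mathcal C$ we have

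$$A=\begin{pmatrix}L&W\\W^*&B^{-1}+W^*L^{-1}W\end{pmatrix}\tag{1.3}$$

for some $W$. In finite dimensions, $\det L=\det A\det B$, and $A$ has the inertia of $L\oplus B$.

## 2. The best constant.

In this section we assume $\mathcal T\ne0$ and the hypotheses of [16, Theorem 3.1]. Thus, for some $\epsilon>0$, the spectrum of $A$ below $\epsilon$ consists of $k$ negative eigenvalues and possibly the eigenvalue $0$, and $\ker A\cap\mathcal T=0$. Let $A_0$ be the restriction of $A$ to its range $\mathcal R$, and put $\mathcal C_0=\mathcal C\cap\mathcal R$ and $B=(A_0^{-1})_{\mathcal C_0}$. (This matrix is called $E$ in [16].) The last hypothesis is that $B$ has at least $k$ negative eigenvalues.

No compression of $A_0^{-1}$ has more than $k$ non-positive eigenvalues. Hence its compression to any finite dimensional subspace containing $\mathcal C_0$ is invertible and has exactly $k$ negative eigenvalues. Also $\mathcal R\neq\mathcal C_0$, since $P_{\mathcal R}\mathcal T$ is non-zero and orthogonal to $\mathcal C_0$.

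Let $b_1\ge\dots\ge b_r>0$ and $-b_1'\le\dots\le-b_k'<0$ be the eigenvalues of $B$, and set $b_0=b_0'=\infty$. Let $-x_1'\le\dots\le-x_k'$ be the negative eigenvalues of $A_0^{-1}$, and let $x_1\ge\dots\ge x_{r+1}>0$ be its largest max–min values. Put

$$y_i=\min(x_i,b_{i-1}),\qquad y_i'=\min(x_i',b_{i-1}').$$

Define $\kappa$ by (1.1), with $A_0$ in place of $A$.

**Lemma 2.1.** $\kappa=|\det B|\,/\,(y_1\cdots y_{r+1}\,y_1'\cdots y_k')$.

*Proof.* The max–min principle gives $b_i\le x_i$ and $b_i'\le x_i'$. Put $b_{r+1}=0$. A positive $t$ lies in $\Sigma$ exactly when $1/t$ lies in $\bigcup[b_i,x_i)$, which is the disjoint union of the intervals $[b_i,y_i)$. Similarly, apart from endpoints, a negative $t$ lies in $\Sigma$ exactly when $1/|t|$ lies in one of the disjoint intervals $[b_i',y_i')$. Integrating gives the formula. □

**Theorem 2.1.** *Under the hypotheses of this section, let $\delta=\inf\{\|P_{\mathcal R}x\|:x\in\mathcal T,\ \|x\|=1\}$. Then $\delta>0$ and*

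$$\langle x,Ax\rangle\ge\delta^2\kappa\|x\|^2\qquad\text{for all }x\in\mathcal T.$$

*The constant is sharp for every such $A$, $B$ and $\delta$: any larger constant fails for some system of $n$ constraints with the same $A$, $B$ and $\delta$.*

*Proof.* Suppose first that $A$ is invertible, so that $\delta=1$. For a unit vector $v\in\mathcal T$, let $M$ be the compression of $A^{-1}$ to $\mathcal C\oplus\mathbb Rv$. Taking Schur complements,

$$\langle v,L^{-1}v\rangle=\det M/\det B>0.\tag{2.1}$$

The eigenvalues of $M$ interlace with those of $B$, and are bounded by the max–min values of $A^{-1}$. So the positive ones are at most $y_1,\dots,y_{r+1}$, and the negative ones have absolute values at most $y_1',\dots,y_k'$. Lemma 2.1 gives $0\le L^{-1}\le1/\kappa$, so that $L\ge\kappa$.

For sharpness, take a subspace $\mathcal W$ of finite dimension $d>n$ containing $\mathcal C$ and the negative eigenvectors. Let $u_1\ge\dots\ge u_d$ be the eigenvalues of $(A^{-1})_{\mathcal W}$. By enlarging $\mathcal W$ we can make $u_1,\dots,u_{r+1}$ arbitrarily close to $x_1,\dots,x_{r+1}$. List all the eigenvalues of $B$ as $c_1\ge\dots\ge c_n$, with $c_0=\infty$ and $c_{n+1}=-\infty$. Cauchy's inequalities $u_i\ge c_i\ge u_{i+d-n}$ show that the intervals

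$$[\max(c_i,u_{i+d-n-1}),\ \min(u_i,c_{i-1})],\qquad 1\le i\le n+1,$$

are non-empty. Let $z_i$ be the right endpoint for $i\le r+1$, and the left endpoint otherwise.

By the theorem of Fan and Pall [3], Cauchy's inequalities are also sufficient for a list to be the spectrum of a compression. Applying it twice gives $\mathcal C'\subset\mathcal W$ and a unit vector $v\in\mathcal W$ orthogonal to $\mathcal C'$, such that the compressions of $A^{-1}$ to $\mathcal C'$ and $\mathcal C'\oplus\mathbb Rv$ have eigenvalues $(c_i)$ and $(z_i)$. In a suitable orthonormal basis the first compression is $B$. For the constraints defined by this basis, (2.1) equals $|z_1\cdots z_{n+1}/\det B|$, which is arbitrarily close to $1/\kappa$.

Now let $A$ have a kernel. Lemma 2.3 of [16] gives $\delta>0$. For $x\in\mathcal T$ the vector $P_{\mathcal R}x$ is orthogonal to $\mathcal C_0$, so the inequality follows from the invertible case applied to $A_0$.

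For sharpness, choose $\mathcal C_0'\subset\mathcal R$ with the same matrix $B$, and a unit vector $v\in\mathcal R$ orthogonal to it with $\langle v,Av\rangle$ close to $\kappa$. Choose a unit vector $x\in\mathcal T$ with $\|P_{\mathcal R}x\|$ close to $\delta$. There is an orthogonal map $O$ which fixes $\ker A$, takes $\mathcal C_0$ to $\mathcal C_0'$, and takes $P_{\mathcal R}x$ to a multiple of $v$. The space $O\mathcal C$ has the same $B$ and $\delta$ as $\mathcal C$, and $\langle Ox,AOx\rangle$ is close to $\delta^2\kappa$. □

## 3. Passing to logarithms.

From now on $A$ and $B$ are invertible, of any inertia. In this section $\mathcal H=\mathbb R^N$.

For an invertible symmetric matrix $M$, let $\ell_+(M)$ and $\ell_-(M)$ list in decreasing order the numbers $\log|t|$, where $t$ runs over the positive and the negative eigenvalues respectively. Fix $\mathcal C$ and the inertias of $L$ and $B$, and let $\mathcal O$ be the corresponding open set of matrices $A$. Define

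$$\Phi(A)=(\ell_\pm(A),\ell_\pm(L),\ell_\pm(B)).$$

This map takes $\mathcal O$ into the linear hyperplane $\Pi$ expressing $|\det L|=|\det A\det B|$. The next proof uses Horn's observation [9] that boundary points in such problems come from reducible configurations.

**Lemma 3.1.** *$\Phi(\mathcal O)$ is closed, and is invariant under multiplication by positive scalars.*

*Proof.* A bound on $\Phi(A)$ bounds $A$, $A^{-1}$, $L^{-1}$ and $B^{-1}$. So $\Phi$ is proper and its image is closed. The case $n=N$ is trivial, so let $0<n<N$.

Call $A$ *regular* if $A$, $L$ and $B$ have simple eigenvalues and no proper non-zero subspace is invariant under both $A$ and $P_{\mathcal C}$. Regular matrices are dense. Indeed, simple eigenvalues are an open dense condition. A small rotation of the eigenvectors $e_i$ of $A$ then makes every $\langle P_{\mathcal C}e_i,e_j\rangle$ non-zero, since none of these analytic functions on $SO(N)$ vanishes identically.

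We claim that $\Phi$ is a submersion into $\Pi$ at each regular $A$. A linear relation among the differentials of its components can be written

$$\operatorname{tr}(FA^{-1}dA)=\operatorname{tr}(GL^{-1}dL)-\operatorname{tr}(HB^{-1}dB).$$

Here $F,G,H$ are symmetric and commute with $A,L,B$ respectively, and their eigenvalues are the coefficients of the relation. Since $dL=(dA)_{\mathcal T}$ and $dB=-(A^{-1}dA\,A^{-1})_{\mathcal C}$, we obtain

$$F=GL^{-1}P_{\mathcal T}A+A^{-1}B^{-1}HP_{\mathcal C}.$$

Hence $F=G$ on $\mathcal T$ and $P_{\mathcal C}F=HP_{\mathcal C}$, so that $F=G\oplus H$ by symmetry. Thus $F$ commutes with both $A$ and $P_{\mathcal C}$, and is scalar. The relation is therefore a multiple of the one defining $\Pi$, which proves the claim.

Remove from $\Pi$ the hyperplanes on which two entries of one list coincide. Also remove those on which the determinant identity holds for sublists using some, but not all, of the eigenvalues of $A$. The remainder $\Pi'$ is a finite union of open convex cones.

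If $\Phi(A)\in\Pi'$, then $A$ is regular, because a common invariant subspace would give such a partial identity. So $\Phi(\mathcal O)\cap\Pi'$ is open and closed in $\Pi'$, and is a union of these cones. It is dense in $\Phi(\mathcal O)$, since $\Phi$ is a submersion on a dense set. Taking the closure finishes the proof. □

Fix $B$, with positive and negative spectral subspaces $\mathcal C_\pm$. Let $\alpha_\pm$ and $\beta_\pm$ be lists with $\#\alpha_\pm=\#\beta_\pm+\dim\mathcal C_\pm$, and write $\mathcal T=\mathcal T_+\oplus\mathcal T_-$ with $\dim\mathcal T_\pm=\#\beta_\pm$.

**Lemma 3.2.** *There is an $A$ with the given $B$, with $\ell_\pm(A)=\alpha_\pm$ and with $\ell_\pm(L)=\beta_\pm$ if and only if there are symmetric matrices*

$$X_\pm=\begin{pmatrix}\Lambda_\pm+Y_\pm Y_\pm^*&U_\pm\\U_\pm^*&D_\pm\end{pmatrix}\ \text{ on }\mathcal T_\pm\oplus\mathcal C_\pm,\qquad Y_\pm:\mathcal C_\mp\to\mathcal T_\pm,$$

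*such that $X_\pm$ has eigenvalues $\alpha_\pm$, $\Lambda_\pm$ has eigenvalues $\beta_\pm$, and*

$$-\log|B|=(D_++Y_-^*Y_-)\oplus(D_-+Y_+^*Y_+).\tag{3.1}$$

*Proof.* Let $S=S_1\oplus S_2$ be the involution of $\mathcal T\oplus\mathcal C$ equal to $\pm1$ on $\mathcal T_\pm\oplus\mathcal C_\pm$. Put $\Gamma=\log|B|$ and $\Lambda=\Lambda_+\oplus\Lambda_-$. Assemble the $U_\pm$ and $Y_\pm$ into maps $U,Y:\mathcal C\to\mathcal T$, so that $S_1U=US_2$ and $S_1Y=-YS_2$. For $t>0$, define $A_t$ by (1.3) with

$$L_t=S_1e^{t\Lambda},\qquad B_t=S_2e^{t\Gamma},\qquad W_t=S_1\bigl(tU+\sqrt{2t}\,Y\bigr).\tag{3.2}$$

The term of order $\sqrt t$ in $A_t$ anticommutes with $S$. Squaring therefore gives, uniformly for bounded $U$ and $Y$ as $t\to0$,

$$A_t^2=1+2tX+O(t^{3/2}),\qquad X=\begin{pmatrix}\Lambda+YY^*&U\\U^*&-\Gamma-Y^*Y\end{pmatrix}.$$

Here $X=X_+\oplus X_-$, with $D_\pm$ given by (3.1). Since $t^{-1}\log|A_t|\to X$ and $\operatorname{sgn}A_t\to S$, the lists $t^{-1}\ell_\pm(A_t)$ tend to the eigenvalues of $X_\pm$.

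Put $p=(\alpha_\pm,\beta_\pm,\ell_\pm(B))$. If the $X_\pm$ exist, then $t^{-1}\Phi(A_t)\to p$, so $p\in\Phi(\mathcal O)$ by Lemma 3.1. An orthogonal change of basis in $\mathcal C$ then produces the given $B$.

Conversely, if $p\in\Phi(\mathcal O)$, then Lemma 3.1 gives $A_t$ with $\Phi(A_t)=tp$. After orthogonal changes of basis in $\mathcal T$ and $\mathcal C$, it has the form (3.2), with $\Lambda$ fixed and with $U$ and $Y$ depending on $t$. We have $A_t^2=1+O(t)$. The upper left block of this equation gives $W_t=O(\sqrt t)$, and the upper right block then gives $S_1W_t+W_tS_2=O(t)$. So $Y$ and $U$ are bounded, and a convergent subsequence yields $X_\pm$. □

## 4. Chains of projections.

For a bounded self-adjoint operator $M$, let $m_M(t)$ be $\infty$ on the essential spectrum and $\dim\ker(M-t)$ elsewhere. A *pair* $(a,l)$ will mean two such multiplicity functions which are infinite on the same set $K$. By Weyl's theorem, $(m_A,m_L)$ is a pair. If $K$ is empty we call the pair *finite*, and identify $a$ and $l$ with finite lists.

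A *chain of type $(a,l)$* is a measurable function $\Xi$ on $\mathbb R$, taken modulo null sets, whose values are symmetric $n\times n$ matrices with $0\le\Xi\le1$, and which has the following property. On short intervals to the left and right of each $t\notin K$, it equals constant projections $P_{V_-}$ and $P_{V_+}$, where

$$a(t)-\dim(V_+/V_0)=l(t)-\dim(V_-/V_0)\ge0,\qquad V_0=V_-\cap V_+.\tag{4.1}$$

In particular, $\Xi$ is constant on every interval where $a$ and $l$ vanish. We say that it runs *from* its value near $-\infty$ *to* its value near $+\infty$. Replacing $\Xi$ by $1-\Xi$ interchanges the roles of $a$ and $l$, and so does reversing the direction of $t$.

Finite pairs $(a_j,l_j)$ *tend to* $(a,l)$ if their supports are uniformly bounded and, for every compact interval $\Delta$ disjoint from $K$ at whose endpoints $a=l=0$, we have $\sum_\Delta a_j=\sum_\Delta a$ and $\sum_\Delta l_j=\sum_\Delta l$ for large $j$.

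**Lemma 4.1.** *If $(a_j,l_j)$ tends to $(a,l)$, then every weak-$*$ limit of chains of types $(a_j,l_j)$ is a chain of type $(a,l)$.*

*Proof.* On a compact interval where $a=l=0$, the chains are eventually constant projections, so their limit is one too. Condition (4.1) says that $\dim V_+-\dim V_-=a(t)-l(t)$ and $\dim(V_+/V_0)\le a(t)$. The left side of the equation is additive over successive jumps, and that of the inequality is subadditive. So both hold across the cluster of jumps which approaches $t$. They persist in the limit, since the dimension of an intersection can only increase. □

The next lemma is a known case of the Kempf–Ness principle (see [10]). We include a proof over $\mathbb R$.

**Lemma 4.2.** *Let $V_i$ be finitely many subspaces of $\mathbb R^d$, with weights $w_i>0$. Suppose that $\sum w_i\dim(V_i\cap F)\le c\dim F$ for every subspace $F$, with equality for $F=\mathbb R^d$. Then the closure of the $GL_d(\mathbb R)$-orbit of $(V_i)$ contains a tuple $(V_i')$ with $\sum w_iP_{V_i'}=c$.*

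*Proof.* Suppose first that equality holds for a proper non-zero $F$. As $\epsilon\to0$, the image of $V_i$ under $\epsilon P_F+P_{F^\perp}$ tends to $(V_i\cap F)\oplus P_{F^\perp}V_i$. The two tuples of summands satisfy the hypothesis in $F$ and in $F^\perp$, and induction on $d$ applies.

Otherwise, put $f(Z)=\sum w_i\log\det(e^Z)_{V_i}$ for traceless symmetric $Z$. By the Cauchy–Binet formula, $f(tZ)$ is convex in $t$, with limiting slope

$$\int\Bigl(c\dim F_s-\sum w_i\dim(V_i\cap F_s)\Bigr)ds,$$

where $F_s$ is the spectral subspace of $Z$ below $s$. The slope is positive for $Z\ne0$. By convexity along rays and compactness of the unit sphere, $f>f(0)$ outside a ball. So $f$ has a minimum, say at $Z_0$. For the tuple $V_i'=e^{Z_0/2}V_i$ the corresponding minimum is at $0$. Differentiating there shows that $\sum w_iP_{V_i'}$ is scalar, and its trace is $cd$. □

We now convert finite rank perturbations into chains. The analogous fact in representation theory is Magyar's realization of skew Schur modules on varieties of nested subspaces [14].

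**Lemma 4.3.** *Let $\alpha$ and $\beta$ be lists of $N$ real numbers, and let $\Gamma\ge0$ be an $n\times n$ matrix. The following are equivalent.*

(a) *There are a symmetric $X$ with eigenvalues $\alpha$ and an $N\times n$ matrix $W$ with $W^*W=\Gamma$, such that $X'=X+WW^*$ has eigenvalues $\beta$.*

(b) *$\Gamma=\int\Xi(t)\,dt$ for a chain of type $(\alpha,\beta)$ from $0$ to $0$.*

*Proof.* We ignore the finitely many $t$ which occur in $\alpha$ or $\beta$. Let $\tau$ be large, and let $C_s$ be the spectral subspace of $\Gamma$ below $s$. Since $\dim(F\cap V)\le\operatorname{tr}P_FP_V$, every subspace $F\subset\mathbb R^n$ satisfies

$$\operatorname{tr}P_F\Gamma\le\int_0^\tau\bigl(\dim F-\dim(F\cap C_s)\bigr)ds.\tag{4.2}$$

For any symmetric $X$ and $X'$, if $E_t^-$ is the spectral subspace of $X$ below $t$ and $E_t^+$ is that of $X'$ above $t$, then

$$X'-X=\int_{-\tau}^{\tau}\bigl(P_{E_t^-}+P_{E_t^+}-1\bigr)dt.\tag{4.3}$$

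Assume (a). Any two flags have a common adapted basis. So, after renumbering, there is a basis $(e_i)$ with

$$E_t^-=\operatorname{span}\{e_i:\alpha_i<t\},\qquad E_t^+=\operatorname{span}\{e_i:\beta_i>t\}.\tag{4.4}$$

As $X'\ge X$, no non-zero vector is orthogonal to both spaces. Hence $\alpha_i\le\beta_i$ for all $i$. The form $X'-X$ is positive definite on $E_t=E_t^-\cap E_t^+$, so $W^*$ is injective there. Thus the spaces $V_t=W^*E_t$ define a chain of type $(\alpha,\beta)$.

Given $F\subset\mathbb R^n$, let $F'$ be the span of all the spaces $E_t\cap(W^*)^{-1}F$. We have $E_s\subset E_t^-$ for $s\le t$ and $E_s\subset E_t^+$ for $s\ge t$, so $F'=(F'\cap E_t^-)+(F'\cap E_t^+)$. Therefore

$$\dim(V_t\cap F)=\dim(E_t\cap F')=\dim(F'\cap E_t^-)+\dim(F'\cap E_t^+)-\dim F'.$$

Using (4.3), and then $W^*F'\subset F$, we get

$$\int\dim(V_t\cap F)\,dt\le\operatorname{tr}P_{F'}WW^*\le\operatorname{tr}P_F\Gamma.$$

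For $F=\mathbb R^n$ both ends equal $\sum(\beta_i-\alpha_i)$. Together with (4.2), this is the hypothesis of Lemma 4.2 for the spaces $V_t$ and $C_s$, weighted by lengths of intervals, with $c=\tau$. That lemma gives

$$\int P_{V_t'}\,dt=\int_0^\tau(1-P_{C_s'})\,ds.$$

The $V_t'$ form a chain of the same type, by Lemma 4.1. The $C_s'$ are nested and have the same dimensions as the $C_s$, so the right side has the eigenvalues of $\Gamma$. An orthogonal conjugation gives (b).

Assume (b), with $\Xi(t)=P_{V_t}$. We first number the lists so that $\alpha_i\le\beta_i$, and find vectors $v_i$ such that those with $\alpha_i<t<\beta_i$ form a basis of $V_t$. Work from left to right. At a jump $t$, descend from $V_-$ to $V_0$ one hyperplane at a time. At each step, choose among the current basis vectors outside the hyperplane one with the least $\alpha_i$. Subtract multiples of it from the others to put them in the hyperplane, and drop it, setting $\beta_i=t$. This changes no earlier span. Then adjoin vectors with $\alpha_i=t$ to reach $V_+$. By (4.1), equally many copies of $t$ are left over in the two lists. Pair these, and assign them the vector $0$.

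The $v_i$ span the range of $\Gamma$. So there are a matrix $W$ with $W^*W=\Gamma$ and a basis $(e_i)$ of $\mathbb R^N$ with $W^*e_i=v_i$. Define $E_t^\pm$ by (4.4). For $s>0$ put $E_s^0=(W^*)^{-1}C_s$, which is the spectral subspace of $WW^*$ below $s$. For $F\subset\mathbb R^N$, the injectivity of $W^*$ on $E_t^-\cap E_t^+$ and (4.2) give

$$\begin{aligned}\int_{-\tau}^\tau\bigl(\dim(F\cap E_t^-)+\dim(F\cap E_t^+)-\dim F\bigr)dt&\le\int\dim(W^*F\cap V_t)\,dt\\&\le\operatorname{tr}P_{W^*F}\Gamma\\&\le\int_0^\tau\bigl(\dim F-\dim(F\cap E_s^0)\bigr)ds,\end{aligned}$$

with equality for $F=\mathbb R^N$. Apply Lemma 4.2 to the three flags, with $c=3\tau$. By (4.3), the resulting flags define matrices $X$ and $X'$, with eigenvalues $\alpha$ and $\beta$, whose difference has the eigenvalues of $WW^*$. An orthogonal conjugation gives (a). □

**Lemma 4.4.** *Let $\mathbb R^n=C'\oplus C''$ be an orthogonal decomposition, let $Q=P_{C'}$, and let $D$ and $E$ be symmetric matrices on $C'$ and $C''$. For lists with $\#\alpha=\#\beta+\dim C'$, the following are equivalent.*

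(a) *There are a symmetric $\Lambda$ with eigenvalues $\beta$ and matrices $U,Y$ with $Y^*Y=E$, such that*

$$X=\begin{pmatrix}\Lambda+YY^*&U\\U^*&D\end{pmatrix}$$

*has eigenvalues $\alpha$.*

(b) *There is a chain $\Theta$ of type $(\beta,\alpha)$ from $Q$ to $0$ such that $\Gamma=\int(\Theta(s)-1_{s<0}Q)\,ds$ has diagonal blocks $D$ and $E$.*

*Proof.* Both conditions depend on $D$ and $E$ only through their eigenvalues. We use the following fact from first order perturbation theory. If $\Gamma_R\to\Gamma$ as $R\to\infty$, then the eigenvalues of $RQ+\Gamma_R$ are those of $R+\Gamma_{C'}$ and of $\Gamma_{C''}$, up to $o(1)$.

Assume (a), and for large $R$ put

$$W=\begin{pmatrix}U(R+D)^{-1/2}&Y\\(R+D)^{1/2}&0\end{pmatrix}.$$

Then $(\Lambda\oplus-R)+WW^*\to X$ and $W^*W=RQ+(D\oplus E)+o(1)$. Lemma 4.3 gives a chain with integral $W^*W$. Just to the right of $-R$ it is a projection of rank $\dim C'$. Conjugate the chain to make this projection $Q$, and redefine it to be $Q$ to the left of $-R$. For the resulting chain $\Theta_R$, the matrix $RQ+\int(\Theta_R-1_{s<0}Q)\,ds$ has the eigenvalues of $W^*W$. By Lemma 4.1 and the fact above, a subsequential limit satisfies (b).

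Assume (b), and redefine $\Theta$ to be $0$ to the left of $-R$. By Lemma 4.3 there is a $W$ with $W^*W=RQ+\Gamma$ such that $X_R=(\Lambda\oplus-R)+WW^*$ has eigenvalues $\alpha$, where $\Lambda=\operatorname{diag}\beta$. Let $W_1,W_2$ be the block rows of $W$. Since $X_R$ is bounded, we may assume that $W_1$, $W_2W_1^*$ and $D_R=W_2W_2^*-R$ converge. Now

$$W_2^*W_2=RQ+\Gamma-W_1^*W_1.\tag{4.5}$$

Multiplying on the right by $W_1^*$ gives $RQW_1^*=O(\sqrt R)$. So the limit of $W_1$ has the form $(0\ \ Y)$. The eigenvalues of (4.5) are those of $R+D_R$, together with $\dim C''$ zeros. Hence $\lim D_R$ has the eigenvalues of $D$, and $E-Y^*Y=0$. The limit of $X_R$ gives (a). □

A *triple* $(a,l,B)$ is a pair with $a(0)=l(0)=0$, together with an invertible symmetric $n\times n$ matrix. It *occurs* if some $A$ on some $\mathcal H\supset\mathbb R^n$ has $m_A=a$, $m_L=l$ and $(A^{-1})_{\mathbb R^n}=B$. It is *admissible* if some chain of type $(a,l)$ from $0$ to $1$ equals the negative spectral projection $P$ of $B$ near $0$ and satisfies (1.2).

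**Theorem 4.1.** *A finite triple occurs if and only if it is admissible.*

*Proof.* Let $\alpha_\pm$ and $\beta_\pm$ be the logarithmic lists of $a$ and $l$. Either condition forces $\#\alpha_\pm=\#\beta_\pm+\dim\mathcal C_\pm$. The substitution

$$\Theta_+(s)=1-\Xi(e^s),\qquad\Theta_-(s)=\Xi(-e^s)$$

identifies chains of type $(a,l)$ from $0$ to $1$ which equal $P$ near $0$ with pairs of chains $\Theta_\pm$ of type $(\beta_\pm,\alpha_\pm)$ from $P_{\mathcal C_\pm}$ to $0$. It gives

$$-\Omega=\sum_\pm\int\bigl(\Theta_\pm(s)-1_{s<0}P_{\mathcal C_\pm}\bigr)ds.$$

By Lemma 4.4, the possible diagonal blocks of the two integrals are exactly the matrices $D_\pm$ on $\mathcal C_\pm$ and $Y_\pm^*Y_\pm$ on $\mathcal C_\mp$ which arise from matrices $X_\pm$ and $\Lambda_\pm$ with the eigenvalues required in Lemma 3.2. So (1.2) is solvable exactly when (3.1) is, and that lemma completes the proof. □

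## 5. Essential spectrum.

We shall use the Weinstein–Aronszajn formula [11, Chapter IV, §6]: at a real point $t$ outside the essential spectrum of $A$, the function $\det((A-z)^{-1})_{\mathcal C}$ is meromorphic, of order $m_L(t)-m_A(t)$.

**Lemma 5.1.** *Let $(a,l,B)$ be a triple. Suppose that the finite triples $(a_j,l_j,B_j)$ occur, that $(a_j,l_j)$ tends to $(a,l)$, and that $B_j\to B$. Then $(a,l,B)$ occurs.*

*Proof.* Let $A_j$ realize the $j$th triple, and let $\mu_j$ be the compression of its spectral measure to $\mathbb R^n$. A subsequence converges weakly to a compactly supported matrix measure $\mu$ of total mass $1$. Let $A'$ be multiplication by the variable on $L^2(\mu)$, with $\mathbb R^n$ embedded as the constants, and let $L'$ be the constrained operator.

Fix $t\notin K$, and take $\Delta=[t-\epsilon,t+\epsilon]$ so small that $a=l=0$ on $\Delta\setminus\{t\}$. Then $\mu$ vanishes on $\Delta\setminus\{t\}$, and $\mu_j(\Delta)\to\mu(\{t\})$. Hence

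$$m_{A'}(t)=\operatorname{rank}\mu(\{t\})\le a(t).$$

In particular $A'$ is invertible, and $(A'^{-1})_{\mathbb R^n}=\int s^{-1}d\mu(s)=B$.

The functions

$$\det\int\frac{d\mu_j(s)}{s-z}=\frac{\det(L_j-z)}{\det(A_j-z)}$$

converge uniformly on $|z-t|=\epsilon$ to the corresponding function for $\mu$. That function is not identically zero, so we may choose $\epsilon$ so that it has no zeros in $0<|z-t|\le\epsilon$. The argument principle and the Weinstein–Aronszajn formula give

$$m_{L'}(t)-m_{A'}(t)=l(t)-a(t).$$

Finally, the support of $a$ accumulates only on $K$. So there is a diagonal operator $A''$ whose multiplicity function is $\infty$ on $K$ and $a-m_{A'}$ elsewhere. Then $A'\oplus A''$ realizes $(a,l,B)$. □

**Theorem 5.1.** *Let $a$ and $l$ be multiplicity functions of bounded self-adjoint operators, infinite on the same set $K$, with $a(0)=l(0)=0$. Let $B$ be an invertible symmetric $n\times n$ matrix with negative spectral projection $P$. The following are equivalent.*

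(i) *There is a bounded self-adjoint operator $A$ on a real Hilbert space containing $\mathcal C=\mathbb R^n$, such that $A$ has multiplicity function $a$, its compression to $\mathcal C^\perp$ has multiplicity function $l$, and $(A^{-1})_{\mathcal C}=B$.*

(ii) *There is a chain $\Xi$ of type $(a,l)$ from $0$ to $1$ which equals $P$ near $0$ and satisfies (1.2).*

*Proof.* By Theorem 4.1 we may assume that $K$ is non-empty. Let $K_j$ be its closed $1/j$-neighborhood. This is a finite union of compact intervals, and misses $0$ for large $j$.

Assume (i). Choose a Borel function $f_j$ on the spectrum of $A$ which takes finitely many values, fixes the points outside $K_j$, and sends each other point to a point of $K$ within $2/j$ of it. Then $f_j(A)\to A$ in norm, and likewise for the compressions to $\mathcal T$.

The smallest subspace invariant under $f_j(A)$ which contains $\mathcal C$ and the eigenvectors with eigenvalues outside $K$ is finite dimensional. Its orthogonal complement lies in $\mathcal T$ and contributes spectrum only in $K$. Restricting $f_j(A)$ to this subspace therefore gives, for large $j$, finite triples which occur, with $(a_j,l_j)$ tending to $(a,l)$ and $B_j\to B$.

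Theorem 4.1 supplies chains $\Xi_j$ for these triples. By Lemma 4.1, a subsequence converges weak-$*$ to a chain $\Xi$ of type $(a,l)$ from $0$ to $1$. On a fixed interval about $0$, $\Xi_j$ is the negative spectral projection of $B_j$, which tends to $P$. So (1.2) passes to the limit, and (ii) holds.

Assume (ii). On each component of $K_j$, the average of $\Xi$ with respect to $dt/|t|$ lies between $0$ and $1$, and so is a finite convex combination of projections. We can therefore replace $\Xi$ on that component by a projection-valued step function without changing $\Omega$. At the jumps lying in $K_j$, put $a_j=\dim(V_+/V_0)$ and $l_j=\dim(V_-/V_0)$. Put $a_j=l_j=0$ at the other points of $K_j$, and let $a_j=a$ and $l_j=l$ outside $K_j$.

The triples $(a_j,l_j,B)$ are finite and admissible, so they occur by Theorem 4.1. Since $(a_j,l_j)$ tends to $(a,l)$, Lemma 5.1 gives (i). □

**Note.** Theorem 5.1 prescribes the multiplicity function of $A$, not its unitary equivalence class, whereas Theorem 2.1 keeps $A$ itself fixed. If $L$ is positive, the chain can only gain dimensions to the left of $0$, and the requirement that $\Xi=P$ near $0$ recovers the count of [13] and [16]. Changing variables in (1.2) shows that, for any $r>0$, a triple which occurs still occurs after $t\mapsto\operatorname{sgn}(t)|t|^r$ is applied to all three spectra.

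For an example, let $n=2$, let $K$ be a single point, and suppose that $a$ and $l$ are nowhere else both positive. Then $a$ and $l$ determine the rank of $\Xi(t)$, which must be $0$, $1$ or $2$. On each maximal interval of $\mathbb R\setminus K$ where the rank is $1$, $\Xi$ projects onto a line, and these lines can be chosen independently. Suppose that $B$ is definite, with eigenvalues $b_1,b_2$. Beyond the count at $0$ and the trace of (1.2), one condition remains: $|\log(b_1/b_2)|$ and the logarithmic lengths of these intervals must be the sides of a closed plane polygon, possibly degenerate or with infinitely many sides.
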